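\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\bc}{bc}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Morality: Tight Bounds for Checking and Enforcing
Markov Blanket Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collection of Markov blankets is consistent with a DAG exactly when it forms
a moral graph. For $n$ variables and blankets of size at most $n^{\theta}$,
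where $0<\theta\le1$, exhaustive search checks this in time
$2^{O(n^{1+\theta})}$. We prove that the exponent $1+\theta$ can be lowered if
and only if 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$
for some $\delta>0$. For unrestricted blankets, our reduction encodes any such
formula in a graph with only $O(\sqrt m\log m)$ vertices. It gives the same
lower bound for edge clique cover and Boolean rank. We also prove that, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm that is given
consistent blankets can find a DAG reproducing them up to
$n^{1+\theta-\varepsilon}$ errors. The empty DAG makes at most $n^{1+\theta}$.
\end{abstract}

\section{Introduction}

The Markov blanket of a variable is a minimal set of other variables that
screens it off from all the remaining ones \citep{pearl}. When a distribution is
faithful to a directed acyclic graph (DAG), the blanket is the variable's
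neighbourhood in the moral graph of that DAG. Local to global structure learners
estimate one blanket per variable and then assemble a network from the pieces
\citep{margaritis,aliferis}. Blankets that are estimated separately need not
belong to any single DAG, even after they have been made symmetric. Those that
do are called \emph{consistent}.

\citet{verma} showed that recognizing moral graphs is NP-complete. \citet{li}
identified consistency with morality and characterized it by a recursive
elimination of simplicial vertices. They proposed polynomial time tests for
maximum degree up to $4$ and showed NP-completeness at maximum degree $5$. They
left two tasks open: to \emph{enforce} morality efficiently, and to
\emph{immoralize} a moral graph, that is, to turn it into a DAG from which a
structure learner could start.

NP-completeness does not settle whether this programme can work. Finding a
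network of optimal score is NP-hard too, yet dynamic programming does it in time
$2^nn^{O(1)}$ by eliminating one sink at a time \citep{silander}. One would hope
that checking consistency, which is meant to be a preliminary step, costs no
more. One would also hope that a DAG with roughly the right blankets is easy to
find. We show that, under weak complexity assumptions, both hopes fail by
essentially the largest possible margin.

Let $\sigma\le1$ be the infimum of the $s$ for which 3-SAT with $m$ clauses can
be solved in time $2^{O(m^s)}$. Let $\mu(\theta)$ be the corresponding exponent,
in terms of $n$, for checking blankets of size at most $n^\theta$. Our first
theorem states that
\[
(1+\theta)\,\sigma\;\le\;\mu(\theta)\;\le\;(1+\theta)\,\frac{2\sigma}{1+\sigma}.
\]
Thus exhaustive search has the optimal exponent if and only if $\sigma=1$. For
unrestricted blankets this means time $2^{n^{2-o(1)}}$. Checking consistency is
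slower than learning an optimal network as soon as $\sigma>1/2$. The earlier
reductions use $\Theta(m)$ vertices and give only $\mu(\theta)\ge\sigma$.

Such bounds have usually been stated under the Exponential Time Hypothesis
\citep{ipz}, which recent preprints refute by subexponential algorithms
\citep{openai}; see also \citet{koana}. The inequalities above are
unconditional. A running time of $2^{o(m)}$ is compatible with $\sigma=1$, and
we know of no proof that $\sigma<1$.

Our second theorem conc.erns the two open tasks. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, consistent blankets cannot be distinguished
in polynomial time from blankets that need $n^{1+\theta-\varepsilon}$
corrections. In the worst case, therefore, efficient enforcement and
immoralization cannot improve by a factor $n^\varepsilon$ on discarding the
blankets.

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:array} shows how a
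moral graph can hold one Boolean variable per edge. Section~\ref{sec:complexity}
proves the first theorem and Section~\ref{sec:enforce} the second.

\section{Preliminary}
\label{sec:pre}

Graphs are finite, simple and not necessarily connected. We write $n$ for the
number of vertices of $G$ and $\Delta(G)$ for its maximum degree. Logarithms are
to base $2$. A 3-CNF has at most three literals per clause.

\begin{defn}
The \textbf{family} of a vertex in a DAG consists of the vertex and its parents.
The \textbf{moral graph} of the DAG joins two distinct vertices whenever some
family contains both. A graph is \textbf{moral} if it is the moral graph of a
DAG on the same vertices.
\end{defn}

So $G$ is the moral graph of a given DAG exactly when every family is a clique
of $G$ and every edge of $G$ lies in a family. This is the only characterization
that we use. Moral graphs are also known as phylogeny graphs \citep{roberts}.

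\begin{exmp}
A 4-cycle $abcd$ is not moral. Its families would have at most two vertices, and
the family of a source has one, so at most three edges could be covered. Adding
a vertex $f$ adjacent to $c$ and $d$ makes the graph moral. The arcs
$a\to b$, $b\to c$, $a\to d$, $c\to f$ and $d\to f$ witness this.
\end{exmp}

\begin{defn}
An \textbf{edit} is the insertion or deletion of an edge. The \textbf{distance
to morality} $\dist(G)$ is the least number of edits that make $G$ moral.
\end{defn}

\begin{defn}
The \textbf{satisfiability exponent} $\sigma$ is the infimum of the $s>0$ such
that satisfiability of 3-CNFs with $m$ clauses can be decided in time
$2^{O(m^s)}$. For $0<\theta\le1$, the \textbf{morality exponent} $\mu(\theta)$
is the infimum of the $s>0$ such that morality of graphs with
$\Delta(G)\le n^\theta$ can be decided in time $2^{O(n^s)}$.
\end{defn}

Both exponents refer to randomized algorithms with bounded error. The reductions
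in Section~\ref{sec:complexity} are deterministic, so its results also hold when
both refer to deterministic algorithms. Each edge of $G$ is either absent from
the DAG or has one of two directions. Trying all choices gives
$\mu(\theta)\le1+\theta$.

\section{Morality, families and array formulas}
\label{sec:array}

Earlier reductions spend a gadget of several vertices on each Boolean variable.
We instead let a variable say whether one vertex is a parent of another. The
difficulty is that a non-edge constrains all common neighbours of its ends at
once. The following constraint problem has this restriction built in.

\begin{defn}
An \textbf{array formula} consists of
\begin{enumerate}
\item a set $X$ of \textbf{rows}, a set $U$ of \textbf{columns}, and a set
$C\subseteq X\times U$ of \textbf{cells};
\item a set of unordered pairs of distinct columns, called \textbf{conflicts};
\item a set of \textbf{demands} $(u,h)$, where $u\in U$,
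$\emptyset\ne h\subseteq X$ and $h\times\{u\}\subseteq C$.
\end{enumerate}
A \textbf{solution} is a set of chosen cells with two properties. No row has
chosen cells in two conflicting columns. For every demand $(u,h)$, some cell
$(x,u)$ with $x\in h$ is chosen. The distinct sets $h$ that occur in demands are
the \textbf{hubs}, and they form the set $H$.
\end{defn}

\begin{exmp}
Take two rows, three pairwise conflicting columns, all six cells, and the demand
$(u,X)$ for each column $u$. There is one hub. Each row can serve only one
demand, so there is no solution.
\end{exmp}

\begin{defn}
An array formula has \textbf{width} $w$ if its columns are given with a
partition into \textbf{groups} such that:
\begin{enumerate}
\item[(W1)] each group has at most $2w$ columns and contains no conflict;
\item[(W2)] each column has at most $2w$ cells, and the column together with all
columns that share a row with it lies in at most $10$ groups;
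\item[(W3)] each hub has at most $3$ rows, and each row lies in at most $31$
hubs.
\end{enumerate}
\end{defn}

Only the rows should be able to serve demands. The next lemma lets us use up the
families of all columns and hubs.

\begin{lemma}
\label{lm:tree}
Let $G$ be the moral graph of a DAG. Let $T\subseteq G$ be a tree, none of whose
edges lies in a triangle of $G$. If the family of a vertex of $T$ contains two
vertices of $T$, then they are adjacent in $T$.
\end{lemma}

\begin{proof}
An edge of $T$ lies in no triangle, so it is an entire family. It is therefore
an arc whose head has no other parent. Distinct edges of $T$ thus have distinct
heads, and exactly one vertex $\rho$ of $T$ is not the head of an edge of $T$.
The claim holds for every other vertex, because its family is an edge of $T$.
Following parents from any vertex of $T$ leads to $\rho$. By acyclicity, no
vertex of $T$ is a parent of $\rho$.
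\end{proof}

Edges that carry no constraint will be covered by added simplicial vertices.
This device was used for edge clique covers by \citet{cygan}. The connection
between such covers and common neighbours in a DAG is older \citep{opsut}.

\begin{lemma}
\label{lm:graph}
From an array formula of width $w$, one can construct in polynomial time a graph
$G$ with $O(|X|+|U|)$ vertices and $\Delta(G)=O(w)$ that is moral if and only if
the formula has a solution.
\end{lemma}

\begin{proof}
The \emph{window} of a row $x$ is
\[
W(x)=\{x\}\cup\{u\in U\mid(x,u)\in C\}\cup\{h\in H\mid x\in h\}.
\]
The graph is built in three steps.
\begin{enumerate}
\item Start with the vertices $X\cup U\cup H$. Join every pair that lies in a
common window or group and is not a conflict. Each demand $(u,h)$ then gives an
edge $uh$, which we call \emph{required}.
\item For each vertex $a$ and each group $K$ containing a neighbour of $a$, list
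the clique
\[
\{a\}\cup\{u\in K\mid au\text{ is an edge that is not required}\}.
\]
Also list each edge with both ends in $X\cup H$. For every listed clique, add a
new \emph{helper} vertex adjacent to exactly that clique.
\item Number the vertices of $U\cup H$ as $v_1,\dots,v_r$. Add a new path
$z_1\dots z_r$ and the edges $z_iv_i$. These new edges form a tree $T$.
\end{enumerate}
The listed cliques contain no required edge, and they cover every other edge of
step~1. The neighbours of each $z_i$ are pairwise non-adjacent, so no edge of
$T$ lies in a triangle.

By (W3), we have $|H|=O(|X|)$, and every row or hub has $O(1)$ neighbours in
$X\cup H$. By (W1)--(W3), every vertex after step~1 has degree $O(w)$ and has
neighbours in $O(1)$ groups. Hence there are $O(|X|+|U|)$ helpers, each of
degree at most $2w+1$. An old vertex gains $O(1)$ helpers in the role of $a$,
and at most one further helper per old neighbour. This proves the size and
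degree bounds.

Suppose the formula has a solution. Direct $T$ away from $z_1$. Let the parents
of a row be its chosen columns and all hubs containing it. Let the parents of a
helper be all its neighbours. The result is acyclic, and every family is a
clique. The families of the rows cover the required edges. The families of the
helpers and of the vertices of $T$ cover all other edges. So $G$ is moral.

Conversely, suppose $G$ is the moral graph of a DAG. Choose the cell $(x,u)$
whenever $u$ is a parent of $x$. Conflicting columns are non-adjacent, so they
are never chosen in one row. For a demand $(u,h)$, the edge $uh$ lies in the
family of some vertex. This vertex is not a helper, because no helper is
adjacent to both $u$ and $h$. It is not in $T$, by Lemma~\ref{lm:tree}. It is
therefore a row $x$ with parents $u$ and $h$. Both lie in $W(x)$, so $x\in h$
and $(x,u)$ is a chosen cell.
\end{proof}

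\section{Complexity}
\label{sec:complexity}

The reductions of \citet{verma} and \citet{li} produce sparse graphs, so they
cannot exclude a $2^{O(n)}$ algorithm. Lower bounds with a nearly quadratic
exponent are known for some other problems, such as list edge colouring
\citep{kowalik}. In this section we compare morality with satisfiability in both
directions, beginning with the algorithm.

Introduce a Boolean variable $y_{uv}$ for each ordered pair of adjacent
vertices, meaning that $u$ is a parent of $v$. Say that $y_{uv}$ and $y_{u'v}$
\emph{clash} if $u$ and $u'$ are distinct and non-adjacent. There may be far
more clashes than edges. Algorithm~\ref{alg:branch} removes most of them by the
simplest form of sparsification \citep{ipz}.

\begin{algorithm}[ht]
\caption{Checking morality with a satisfiability algorithm}
\label{alg:branch}
\begin{algorithmic}
\STATE {\bfseries Input:} graph $G$, integer $q\ge1$, partial assignment
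(initially empty)
\IF{an unset variable $y$ clashes with more than $q$ unset variables}
\STATE recurse with $y$ false
\STATE recurse with $y$ true and every variable that clashes with $y$ false
\STATE {\bfseries return} whether either call succeeds
\ELSE
\STATE {\bfseries return} whether the 3-CNF of Lemma~\ref{lm:upper} is
satisfiable
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lm:upper}
Let $G$ have $e$ edges and put $\ell=n+e$. The recursion in
Algorithm~\ref{alg:branch} has at most $(2e+1)^{2e/q}$ leaves. At each leaf one
can construct in polynomial time a 3-CNF with $O(\ell q+\ell\log^3\ell)$
clauses, such that $G$ is moral if and only if one of these formulas is
satisfiable.
\end{lemma}

\begin{proof}
A path in the recursion has length at most $2e$ and takes the second branch at
most $2e/q$ times. This bounds the number of leaves. Every assignment without
two true clashing variables extends the partial assignment at some leaf. A
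variable that has been set true clashes only with variables that have been set
false. So at a leaf, the unit clauses for the partial assignment and at most
$eq$ binary clauses say that all families are cliques.

To express acyclicity, introduce an $O(\log\ell)$-bit position for each vertex,
and require $u$ to have a smaller position than $v$ whenever $y_{uv}$ is true.

To express coverage, introduce for each edge $uv$ the name $c$ of a vertex whose
family should contain it. Form the query records $(u,c,1)$ and $(v,c,1)$. Add a
record $(b,b,0)$ for each vertex $b$. For each variable $y_{ab}$, add a record
that equals $(a,b,0)$ if $y_{ab}$ is true and $(b,b,0)$ otherwise. Sort these
$O(\ell)$ records lexicographically by a network of $O(\ell\log^2\ell)$
comparators \citep{batcher}. The names are all correct exactly when every query
is immediately preceded by a record with the same first two fields.

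The last two checks form a circuit of size $O(\ell\log^3\ell)$. One new variable
per gate turns it into a 3-CNF.
\end{proof}

For the reverse direction, we move each literal occurrence from its clause to
its variable through a fixed routing network. Routing was used by
\citet{polishchuk} to give constraints a regular structure. Here that structure
allows up to $w$ occurrences to share a row, a column or a hub. We use the
following fact \citep{benes,waksman}, with addition in $\mathbb F_2^k$. Let
$\tau=2k-1$. There are unit vectors $e_0,\dots,e_{\tau-1}$ such that, for every
permutation $\pi$ of $\mathbb F_2^k$, one can find in time $2^{O(k)}$
permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_\tau=\pi$ with
$\pi_{t+1}(a)+\pi_t(a)\in\{0,e_t\}$ for all $a$ and $t<\tau$.

\begin{lemma}
\label{lm:route}
Let $\varphi$ be a 3-CNF with $m$ clauses, and let $w$ be a power of two with
$4\le w\le\sqrt m$. One can construct in polynomial time an array formula of
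width $w$ with $|X|+|U|=O((m/w)\log m)$ that has a solution if and only if
$\varphi$ is satisfiable. Its conflicts form a bipartite graph.
\end{lemma}

\begin{proof}
We first normalize $\varphi$. Replace a variable with $r$ occurrences by new
variables $y_i,y_i'$ for $i\in\mathbb Z_r$, with clauses $y_i\vee y_i'$ and
$\neg y_i'\vee\neg y_{i+1}$. These clauses say that all $y_i$ are equal and that
$y_i'=\neg y_i$. Replace the $i$th occurrence by $y_i$ if it is positive, and by
$y_i'$ if it is negative. There are now at most $7m$ clauses and $6m$ variables.
Each variable occurs at most three times, and the literals of each clause have
the same sign.

\emph{Addresses.} Call a literal occurrence $p$ a \emph{packet}, and let
$\sg(p)\in\{0,1\}$ be its sign. Let $k=\lceil\log(28m)\rceil$. Choose disjoint
sets $I,J$ of $\log w$ coordinates of $\mathbb F_2^k$, and two-element subsets
$I'\subseteq I$ and $J'\subseteq J$. For $a\in\mathbb F_2^k$, obtain $\row(a)$
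by deleting the coordinates in $I$, and $\col(a)$ by deleting those in $J$.
Together, $\row(a)$ and $\col(a)$ determine $a$. The coordinates outside
$I\cup J$ form the \emph{tile} of $a$.

Give the packets distinct initial addresses $a_0(p)$ so that packets of one
clause agree outside $J'$. Give them distinct final addresses $a_\tau(p)$ so
that two packets agree outside $I'$ exactly when they belong to the same
variable. Extend $a_0(p)\mapsto a_\tau(p)$ to a permutation and route it. We
obtain addresses $a_t(p)$, distinct for each fixed $t$, with moves
\[
\delta_t(p)=a_{t+1}(p)+a_t(p)\in\{0,e_t\}\qquad(0\le t<\tau).
\]
Put $\delta_{-1}(p)=\delta_\tau(p)=0$.

\emph{The array formula.} The rows and columns of \emph{layer} $t$, for
$0\le t\le\tau$, are the tuples
\[
x_t(p)=\bigl(t,\row(a_t(p)),\delta_t(p)\bigr),\qquad
u_t(p)=\bigl(t,\sg(p),\col(a_t(p)),\delta_{t-1}(p)\bigr).
\]
Equal tuples are identified, so there are $O(k2^k/w)$ of them. The remaining
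ingredients are as follows.
\begin{enumerate}
\item The cells are $(x_t(p),u_t(p))$ for $t\le\tau$, and
$(x_t(p),u_{t+1}(p))$ for $t<\tau$.
\item The columns $u_t(p)$ and $u_{t+1}(p)$ conflict for $t<\tau$. The columns
$u_\tau(p)$ and $u_\tau(p')$ conflict whenever $p,p'$ are occurrences of one
variable with opposite signs.
\item For $1\le t\le\tau$ there is a \emph{link demand}
$(u_t(p),\{x_{t-1}(p),x_t(p)\})$.
\item All packets $p$ of a clause have the same column $u=u_0(p)$. There is a
\emph{clause demand} $(u,\{x_0(p)\mid p\text{ in the clause}\})$.
\end{enumerate}

\emph{Width.} Group the columns by layer, sign and tile. A group has at most
$2w$ columns. The parity of $t+\sg(p)$ differs at the two ends of every
conflict. This proves (W1) and bipartiteness.

At most $w$ packets use a column, and each contributes at most two cells to it.
A row of layer $t$ determines the tile of its columns in layer $t$. Through its
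move, it also determines the tile of its columns in layer $t+1$. Hence a column
shares rows only with columns from one tile of its own layer and two tiles of
each adjacent layer. Allowing for two signs gives (W2).

Either row of a link demand determines the other up to two choices. So a row
lies in at most four link hubs, and in at most two if its layer is $0$. Ignoring
the move and the coordinates in $J'$ partitions layer $0$ into classes of at
most eight rows. Each clause hub lies within a class, so a row lies in at most
$1+7+21=29$ clause hubs. This proves (W3).

\emph{From a solution to an assignment.} From each clause, select a packet $p$
for which $(x_0(p),u_0(p))$ is chosen. If $(x_t(p),u_t(p))$ is chosen and
$t<\tau$, then a conflict excludes $(x_t(p),u_{t+1}(p))$. The next link demand
therefore forces $(x_{t+1}(p),u_{t+1}(p))$. By induction,
$(x_\tau(p),u_\tau(p))$ is chosen. Opposite occurrences of one variable have the
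same final row and conflicting final columns, so they are not both selected. All
selected literals can thus be made true, which satisfies $\varphi$.

\emph{From an assignment to a solution.} Fix a satisfying assignment. For a true
packet $p$, choose all cells $(x_t(p),u_t(p))$. For a false packet, choose all
cells $(x_t(p),u_{t+1}(p))$. Every demand is met. Suppose that some row has
chosen cells in conflicting columns.

\textit{Case 1:} The columns lie in layers $t$ and $t+1$. They are then $u_t(p)$
and $u_{t+1}(p')$, where $p$ is true, $p'$ is false, and $x_t(p)=x_t(p')$. The
conflict was created by a packet $r$ with $u_t(r)=u_t(p)$ and
$u_{t+1}(r)=u_{t+1}(p')$. The latter equality gives both
$\delta_t(r)=\delta_t(p')$ and $\col(a_{t+1}(r))=\col(a_{t+1}(p'))$. Hence
\[
\col(a_t(p'))=\col(a_t(r))=\col(a_t(p)).
\]
Since also $\row(a_t(p'))=\row(a_t(p))$, the two addresses coincide. So $p=p'$,
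which is impossible.

\textit{Case 2:} Both columns lie in layer $\tau$. They are then $u_\tau(p)$ and
$u_\tau(p')$, where $p,p'$ are both false and share a row of layer $\tau-1$, or
are both true and share a row of layer $\tau$. In either case their final
addresses agree outside $I$. Because the columns conflict, the signs differ and
the final addresses agree on $I\setminus I'$. So $p$ and $p'$ are opposite
occurrences of one variable. They cannot have the same truth value.
\end{proof}

Lemmas~\ref{lm:graph} and~\ref{lm:route} turn $m$ clauses into a graph with
$O((m/w)\log m)$ vertices and maximum degree $O(w)$. For the largest permitted
$w$, this is $O(\sqrt m\log m)$ vertices.

\begin{theorem}
\label{thm:exact}
For every $0<\theta\le1$,
\[
(1+\theta)\,\sigma\le\mu(\theta)\le(1+\theta)\,\frac{2\sigma}{1+\sigma}.
\]
In particular, $\mu(\theta)=1+\theta$ if and only if $\sigma=1$.
\end{theorem}

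\begin{proof}
Given a 3-CNF with $m$ clauses, where $m$ is large, let $w$ be the largest power
of two not exceeding $m^{\theta/(1+\theta)}$. Lemmas~\ref{lm:graph}
and~\ref{lm:route} give an equivalent graph with $O(m^{1/(1+\theta)}\log m)$
vertices and maximum degree $O(m^{\theta/(1+\theta)})$. Adding
$O(m^{1/(1+\theta)})$ isolated vertices ensures $\Delta(G)\le n^\theta$ and does
not affect morality. Hence $\sigma\le\mu(\theta)/(1+\theta)$.

If $\sigma=1$, the upper bound is exhaustive search. Otherwise fix $s$ with
$\sigma<s<1$, and put $\gamma=(1-s)/(1+s)$. Run Algorithm~\ref{alg:branch} with
$q=\lceil\ell^\gamma\rceil$. By Lemma~\ref{lm:upper}, it solves
$2^{O(\ell^{1-\gamma}\log\ell)}$ formulas, each in time
$2^{O(\ell^{(1+\gamma)s})}$. Polynomially many repetitions per formula make the
total error probability small. We have
$1-\gamma=(1+\gamma)s=2s/(1+s)$ and $\ell=O(n^{1+\theta})$. Now let $s$ decrease
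to $\sigma$.
\end{proof}

The lower bound also applies to exact immoralization, since one can stop the
algorithm at its time limit and check the DAG that it returns. It applies to any
enforcement procedure that always returns a moral graph and leaves moral graphs
unchanged, since one can compare its input with its output.

The same array formulas give lower bounds for two classical covering problems.
The \emph{edge clique cover number} of a graph is the least number of cliques
that cover its edges. The \emph{biclique cover number} $\bc(B)$ of a bipartite
graph is the least number of complete bipartite subgraphs that cover its edges.
It equals the Boolean rank of the biadjacency matrix. Dynamic programming over
edge sets computes both in time $2^{O(n^2)}$. The lower bound of \citet{cygan}
is in terms of the number of cliques, whereas ours is in terms of $n$.

\begin{corollary}
If the edge clique cover number or the biclique cover number of $n$-vertex
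graphs can be computed in time $2^{O(n^s)}$, then $s\ge2\sigma$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:route}, it suffices to encode its array formulas with
$O(|X|+|U|)$ vertices.

For cliques, carry out steps~1 and~2 of Lemma~\ref{lm:graph}. Give each row $x$
a twin $x'$ adjacent to $W(x)$. Duplicate each helper adjacent to $x$, with $x'$
in place of $x$. Allow one clique per helper and one per row. A solution gives
such a cover: take the closed neighbourhoods of the helpers and, for each row,
its two twins with its chosen columns and its hubs. Conversely, every helper and
every edge $xx'$ must lie in a clique of the cover, and no clique contains two
of these objects. A clique containing a helper has no required edge. So the
required edges are covered by the cliques containing the edges $xx'$, one per
row. The columns of these cliques give a solution.

For bicliques, let $U_0,U_1$ be the sides of the conflict graph. Form sides
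$S_i=U_i\cup H_i\cup X_i$, where $H_i$ and $X_i$ are copies of $H$ and $X$. Join
$U_0\cup H_0$ to $U_1\cup H_1$ completely, except for the conflicts. Join each
copy of a row $x$ to the members of $W(x)$, or their copies, on the other side.
For a demand $(u,h)$ with $u\in U_i$, call $uh_{1-i}$ required. Call an edge
\emph{ordinary} unless it is required or has the form $x_0x_1$. For $a\in S_0$,
let $N_a$ be its neighbourhood along ordinary edges. Add new vertices $a',a''$
and complete the biclique $\{a,a'\}\times(N_a\cup\{a''\})$.

Allow $|S_0|+|X|$ bicliques. A solution gives such a cover: take the added
bicliques and, for each row, its two copies with its chosen columns and both
copies of its hubs. Conversely, no biclique contains two of the edges $a'a''$
and $x_0x_1$. A biclique containing $a'a''$ has no required edge. As before, the
columns of the bicliques containing the edges $x_0x_1$ give a solution.
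\end{proof}

\section{Enforcing morality}
\label{sec:enforce}

The graphs of Lemma~\ref{lm:graph} are always within $O(n)$ edits of morality.
To rule out approximate enforcement we need a different construction. A DAG has
only $n$ families. We make each bit of a random matrix require many of them,
unless a given bipartite graph has a small biclique cover. A small sample of the
families would then describe most of the matrix, which is impossible.

We use the following result. For some $\delta>0$, it is NP-hard to estimate
$\bc(B)$ within a factor $s^\delta$ for bipartite graphs with $s$ vertices on
each side \citep{simon,lund}. \citet{gruber} obtain every $\delta<1/3$.

Let $B$ have sides $L,R$ of size $s$ and at least one edge, so that
$1\le\bc(B)\le s$. Let $1\le c\le s$ and $M\ge1$ be integers, and let $N$ be a
positive multiple of $s$. Take index sets $Y$ and $Z$, each divided into $M$
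numbered blocks of size $N$. Call $(y,z)\in Y\times Z$ \emph{aligned} if the
blocks of $y$ and $z$ have the same number. Divide each block of $Z$ into $s$
\emph{parts} of size $N/s$. Let $\Lambda$ be a uniformly random subset of the
$MN^2$ aligned pairs. The graph $G_c$ is built as follows.
\begin{enumerate}
\item Start with the vertices $(Y\times L)\cup(Z\times R)$. Make
$\{y\}\times L$ a clique for each $y$, and $P\times R$ a clique for each part
$P$.
\item Join $(y,l)$ to $(z,r)$ if $(y,z)\in\Lambda$ and $lr$ is an edge of $B$.
\item For each $y$, each part $P$ aligned with $y$, and each
$i\in\{1,\dots,c\}$, add a vertex $x=x(y,P,i)$ adjacent to
$(\{y\}\times L)\cup(P\times R)$. Add one helper adjacent to
$\{x\}\cup(\{y\}\times L)$ and another adjacent to $\{x\}\cup(P\times R)$.
\end{enumerate}
Counting vertices and neighbours gives
\begin{equation}
\label{eq:size}
n=2MNs+3MNsc\le5MNsc,\qquad\Delta(G_c)\le4Ns.
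\end{equation}

\begin{lemma}
\label{lm:yes}
If $\bc(B)\le c$, then $G_c$ is moral for every $\Lambda$.
\end{lemma}

\begin{proof}
Let the bicliques $L_i\times R_i$, for $1\le i\le c$, cover $B$. The vertices of
step~1 get no parents. The parents of $x(y,P,i)$ are
\[
(\{y\}\times L_i)\cup\{(z,r)\mid z\in P,\ (y,z)\in\Lambda,\ r\in R_i\}.
\]
Each helper gets all its neighbours as parents. This is a DAG whose families are
cliques. The families of the vertices $x(y,P,i)$ cover the edges of step~2. The
families of the helpers cover all other edges.
\end{proof}

The converse holds in a robust form. Its proof places no restriction on which
edges are edited or on which vertex has which family.

\begin{lemma}
\label{lm:no}
If $\bc(B)\ge256\,c\log(MN+1)$, then $\dist(G_c)>MN^2/(100s)$ with probability
at least $1-2^{-MN^2/4}$.
\end{lemma}

\begin{proof}
Put $b=\bc(B)$. We count the sets $\Lambda$ for which at most $MN^2/(100s)$
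edits turn $G_c$ into the moral graph $G'$ of a DAG. Fix such a set, such edits
and such a DAG.

Call a vertex \emph{heavy} if it is incident with more than $N/s$ edits, and
\emph{light} otherwise. There are at most $MN/50$ heavy vertices. Call an
aligned pair $(y,z)$ \emph{spoiled} if $\{y\}\times L$ or $\{z\}\times R$
contains a heavy vertex, or if some edit joins these two sets. The number of
spoiled pairs is at most
\[
N\cdot\frac{MN}{50}+\frac{MN^2}{100s}\le0.03\,MN^2.
\]

For each of the $n$ families $Q$, let $Y_Q$ be the set of $y$ for which $Q$
contains a light vertex of $\{y\}\times L$. Define $Z_Q$ in the same way from
the sets $\{z\}\times R$. The family $Q$ is a clique of $G'$, but $G_c$ has no
edges between different sets $\{y\}\times L$. Considering one light vertex of
$Q\cap(Y\times L)$, if there is any, gives $|Y_Q|\le1+N/s\le2N/s$. Similarly,
$G_c$ has no edges between different sets $P\times R$, so
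$|Z_Q|\le N/s+N/s$. Now consider an unspoiled aligned pair $(y,z)$.

\textit{Case 1:} $(y,z)\notin\Lambda$. Then $G'$ has no edge between
$\{y\}\times L$ and $\{z\}\times R$. So the pair lies in no rectangle
$Y_Q\times Z_Q$.

\textit{Case 2:} $(y,z)\in\Lambda$. Then the edges of $G'$ between these two
sets form a copy of $B$, all of whose vertices are light. The families cover
this copy by bicliques. So the pair lies in $Y_Q\times Z_Q$ for at least $b$ of
the $n$ families.

Draw $j=\lceil3n/b\rceil$ families independently and uniformly. A pair in Case~2
is missed by their rectangles with probability at most
$(1-b/n)^j\le\mathrm e^{-3}<0.05$. Hence there are $j$ rectangles, with sides of
size at most $2N/s$, whose union disagrees with $\Lambda$ on at most
$0.08\,MN^2$ aligned pairs.

By \eqref{eq:size} and $b\le s$, we have $j\le16MNsc/b$. There are at most
$(MN+1)^{4N/s}$ choices for each rectangle. The logarithm of the number of
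choices for all $j$ rectangles is therefore at most
\[
64\,MN^2\,\frac cb\,\log(MN+1)\le\frac{MN^2}{4}.
\]
The binary entropy of $0.08$ is less than $1/2$, so there are at most
$2^{MN^2/2}$ choices for the set of disagreements. The rectangles and the
disagreements determine $\Lambda$. Thus at most $2^{3MN^2/4}$ of the $2^{MN^2}$
possible sets $\Lambda$ admit so few edits.
\end{proof}

\begin{theorem}
\label{thm:gap}
Let $0<\theta\le1$ and $\varepsilon>0$. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial time algorithm
distinguishes, among graphs with $\Delta(G)\le n^\theta$, the moral graphs from
those with $\dist(G)>n^{1+\theta-\varepsilon}$.
\end{theorem}

\begin{proof}
Decreasing $\theta$ and $\varepsilon$ by the same small amount, we may assume
that $\theta$ is rational. Given $B$, add isolated vertices so that
$s\ge2\cdot10^4$. Put
\[
N=s^{\lceil7/\varepsilon\rceil},\qquad
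M=\bigl\lceil(4Ns)^{1/\theta}/N\bigr\rceil.
\]
Then $(4Ns)^{1/\theta}\le MN\le2(4Ns)^{1/\theta}$. By \eqref{eq:size}, each
$G_c$ has size polynomial in $s$ and satisfies
$\Delta(G_c)\le n^\theta\le40Ns^3$. Since
$n^\varepsilon\ge s^7\ge2\cdot10^4s^6$, we also have
\[
n^{1+\theta-\varepsilon}\le\frac{200MN^2s^5}{2\cdot10^4s^6}
=\frac{MN^2}{100s}.
\]

Suppose that a distinguishing algorithm exists, and reduce its error probability
to $1/(10s)$ by repetition. Run it on $G_1,\dots,G_s$, and let $c^*$ be the
least index that it declares moral. By Lemmas~\ref{lm:yes} and~\ref{lm:no} and a
union bound, with probability at least $2/3$,
\[
c^*\le\bc(B)<256\,c^*\log(MN+1).
\]
This estimates $\bc(B)$ within a factor $O(\log s)$, so
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\begin{corollary}
\label{cor:enforce}
Let $0<\theta\le1$ and $\varepsilon>0$. Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, neither of the following tasks can be done
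in randomized polynomial time for graphs with $\Delta(G)\le n^\theta$.
\begin{enumerate}
\item Given $G$, return a moral graph within
$f(n)\dist(G)+n^{1+\theta-\varepsilon}$ edits of $G$, where $f$ is any fixed
function.
\item Given a moral graph $G$, return a DAG whose moral graph is within
$n^{1+\theta-\varepsilon}$ edits of $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the algorithm up to its time limit. Accept if the graph it returns, or the
moral graph of the DAG it returns, is within $n^{1+\theta-\varepsilon}$ edits of
$G$. This distinguishes the two cases of Theorem~\ref{thm:gap}.
\end{proof}

The exponent is optimal, because deleting all edges takes at most
$n^{1+\theta}/2$ edits and leaves a moral graph.

\section{Conclusion}

We have shown that checking Markov blanket consistency can beat the exponent of
exhaustive search exactly when satisfiability can. If $\sigma=1$, unrestricted
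blankets require time $2^{n^{2-o(1)}}$, as do edge clique cover and Boolean
rank. We have also shown that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the
two tasks left open by \citet{li} have no efficient solution whose worst case
error is polynomially better than that of the empty DAG.

The extra cost over score-based learning comes from requiring the DAG to account
for every blanket membership. If the blankets are used only as upper bounds, the
sole constraint is that each family be a clique. The usual dynamic programme
then finds the best admissible network in time $2^nn^{O(1)}$.

Our instances have large blankets and large parent sets, and the results concern
the worst case. They do not address blankets estimated from typical data. Two
questions remain. One is whether $\mu(\theta)=(1+\theta)\sigma$ also holds when
$0<\sigma<1$. The other is whether the approximate tasks of
Corollary~\ref{cor:enforce} need nearly as much time as the exact check.

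\end{document}
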